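# A Short Analysis of Greedy Scheduling for Deadline-Sensitive Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline scheduling of batch jobs on a cluster of capacity $C$. All jobs are available from the start, and each has a value, a demand, a deadline and a parallelism bound of at most $k<C$. Every deadline is at least $s>1$ times the job's shortest running time. Jain, Menache, Naor and Yaniv proved by dual fitting that their algorithm GreedyRTL approximates the optimal social welfare within a factor of $\frac{C}{C-k}\cdot\frac{s}{s-1}$. We give a short, elementary proof. Summation by parts removes the values from the problem, and the remaining statement about total work follows by cutting the time axis once. The proof yields the sharper factor $\max\{\frac{C}{C-k},\frac{s}{s-1}\}$, whose integer version is due to Wu and Loiseau, and it holds even against schedules that are paid for partial execution. The same method gives the known factor $\frac{s}{s-1}$ when admission is decided by an exact feasibility test.

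**Keywords:** Scheduling, Deadlines, Malleable Jobs, Greedy Algorithms

## 1 Introduction

**Background and motivation.** A cluster that cannot finish all of its jobs on time must decide which ones to admit. In the *bounded flexible scheduling* problem [5, 6], the resources given to a job may vary over time up to a parallelism bound, and the job earns its value only if it finishes by its deadline. The GreedyRTL algorithm of Jain, Menache, Naor and Yaniv [6] scans the jobs by decreasing value per unit of demand. It places each admitted job from its deadline backwards, moving other work to earlier slots to make room. The main theorem of [6] (Theorem 3.8) states that GreedyRTL is a $\left(\frac{C}{C-k}\cdot\frac{s}{s-1}\right)$-approximation.

The original proof uses a strengthened linear program, three families of dual variables, an inductive charging argument and an invariant on the shape of every allocation. The simplest analysis we know of is that of Wu and Loiseau [9, 10], which avoids duality and improves the factor. It divides the run into phases and attaches a time threshold to each phase. It then verifies two structural properties for all these thresholds, and bounds the optimum through auxiliary welfare maximization problems. Related work is discussed further in Appendix B.

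**Our contributions.** The approximation factors below are essentially known. What we contribute is a simpler proof.

- *One cut.* The values affect the algorithm only through the order of the jobs, and an initial part of a run is itself a run. By a classical summation by parts [1, 7, 8], it is therefore enough to bound the total *work* done on an arbitrarily ordered list. This takes one threshold in one schedule. No dual solution, phases or auxiliary problems are needed, and we never track what happens to a threshold as later jobs are placed.

- *One slot.* We cut just before a slot that still has room at the end of the run. That slot had room all along, so no work was ever moved past it. This observation replaces the invariant on allocations.

- *The full theorem.* We analyze GreedyRTL itself, with real-valued data and arbitrary tie-breaking. For $k<C$ and $s>1$ we obtain the factor $\max\{\frac{C}{C-k},\frac{s}{s-1}\}$ against the fractional optimum (Theorem 3.4). The proof uses no outside result.

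- *An extension.* With the max-flow min-cut theorem, the same argument gives the factor $\frac{s}{s-1}$ for greedy admission with an exact feasibility test (Theorem 4.1). Wu and Loiseau [10] first obtained this factor, with their algorithm GreedyRLM.

## 2 The Model

There are time slots $1,\dots,T$, each of capacity $C$, and jobs $1,\dots,n$. Job $j$ has a value $v_j>0$, a demand $D_j>0$, a deadline $d_j\in\{1,\dots,T\}$ and a parallelism bound $k_j>0$. Throughout, we assume that $k=\max_j k_j<C$ and that, for some $s>1$,

$$d_j\ \ge\ s\cdot D_j/k_j\qquad\text{for all } j. \tag{1}$$

The slackness condition of [6], namely $d_j\ge s\lceil D_j/k_j\rceil$, implies (1).

A *fractional schedule* $x$ gives job $j$ an amount of work $x_j(t)\in[0,k_j]$ in each slot $t\le d_j$, and nothing later. It must satisfy $|x_j|:=\sum_t x_j(t)\le D_j$ for every job and $\sum_j x_j(t)\le C$ for every slot. Its value is

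$$\operatorname{val}(x)=\sum_j \frac{v_j}{D_j}\,|x_j|.$$

A *schedule* is a fractional schedule with $|x_j|\in\{0,D_j\}$ for all $j$. Its value is the *social welfare*, which is to be maximized.

Let $OPT^*$ be the largest value of a fractional schedule. It is at least the optimal social welfare. It is also at least the optimum of the strengthened linear program of [6], since every feasible solution of that program is a fractional schedule.

## 3 The GreedyRTL Algorithm

Section 3.1 states the algorithm. Section 3.2 bounds the work it performs, and Section 3.3 converts work into value. We write

$$\rho=\min\left\{1-\frac kC,\ 1-\frac1s\right\}.$$

### 3.1 Preliminaries

For an integer $\tau\in[0,T]$, job $j$ can receive at most

$$M_j(\tau)=\min\{D_j,\ k_j\cdot\max\{d_j-\tau,0\}\}$$

units of work after slot $\tau$. The first $\tau$ slots hold at most $C\tau$ units. Hence every fractional schedule $x$ satisfies the *cut bound*

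$$\sum_j|x_j|\ \le\ C\tau+\sum_j M_j(\tau). \tag{2}$$

The algorithm maintains an allocation $y$ and the latest deadline $L$ of a job rejected so far. Let $\bar W(t)=C-\sum_j y_j(t)$ be the idle capacity of slot $t$. We call slot $t$ *open* if $t>L$ and $\bar W(t)\ge k$. The following procedure applies to a list of jobs in any order.

```
Procedure RTL
1  y ← 0;  L ← 0
2  for j = 1, ..., n:
3     if Σ_{t ≤ d_j} min{W̄(t), k_j} < D_j:  reject j;  L ← max{L, d_j}
4     else accept j, and for t = d_j, d_j − 1, ..., 1:
5        Δ ← min{k_j, D_j − |y_j|}
6        while W̄(t) < Δ and some slot before t is open:
7           let t' be the last open slot before t; pick a job i with y_i(t) > y_i(t')
8           move work of i from t to t' until W̄(t) = Δ or y_i(t) = y_i(t')
9        y_j(t) ← min{Δ, W̄(t)}
```

GreedyRTL sorts the jobs so that $v_1/D_1\ge\dots\ge v_n/D_n$ and then runs RTL. This is the algorithm of [6] with its dual variables removed (see Appendix A). We call one execution of lines 5–9 a *step at $t$*, and one execution of line 8 a *transfer*. The following routine check of correctness is proved in Appendix C.

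**Claim 3.1** *RTL is well defined and terminates. The allocation $y$ is always a fractional schedule, and each accepted job receives its whole demand in its own iteration.*

The idle capacity of a slot $t$ can grow only through a transfer out of $t$. Such a transfer leaves $\bar W(t)\le\Delta$, so line 9 fills slot $t$ before the step ends. Therefore:

$$\text{from one step to the next, no } \bar W(t) \text{ increases, and } L \text{ does not decrease.} \tag{3}$$

### 3.2 Bounding the Total Work

Fix a run of RTL on any list, and consider its final state. Let $\tau+1$ be the first open slot, or let $\tau=T$ if no slot is open. In either case $\tau\ge L$. We compare $y$ with the two terms of the cut bound.

**Lemma 3.2** *Every job $j$ receives exactly $M_j(\tau)$ units of work after slot $\tau$.*

**Proof.** If $d_j\le\tau$, both quantities are zero. This covers all rejected jobs and the case $\tau=T$.

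Otherwise the slot $u=\tau+1$ is open at the end, so by (3) it was open at the start of every step. A step at $u$ therefore starts with $\bar W(u)\ge k\ge\Delta$, makes no transfer, and assigns $\Delta$. In particular work never leaves $u$, and $u$ is open at every moment. In a step at $t>u$, slot $u$ is an open slot before $t$. So every transfer has $t'\ge u$, and the loop ends only when $\bar W(t)\ge\Delta$. This step also assigns $\Delta$.

Thus an accepted job $j$ is given the full amount $\Delta$ in each of the slots $d_j,\dots,u$, for a total of $M_j(\tau)$. No transfer crosses the boundary between $\tau$ and $u$, so this total never changes. $\square$

**Lemma 3.3** *The slots $1,\dots,\tau$ hold at least $\rho C\tau$ units of work.*

**Proof.** If $L>0$, let $j$ be a rejected job with $d_j=L$. By (3), the inequality in line 3 still holds for $j$ at the end. Since both $\bar W(t)$ and $k_j$ are at most $C$,

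$$\frac{k_j}{C}\sum_{t\le L}\bar W(t)\ \le\ \sum_{t\le L}\min\{\bar W(t),k_j\}\ <\ D_j\ \le\ \frac{k_jL}{s},$$

where the last inequality is (1). So the first $L$ slots have total idle capacity at most $CL/s$, which is also true if $L=0$. The slots $L+1,\dots,\tau$ are not open, so each has idle capacity less than $k$. The total idle capacity up to $\tau$ is thus at most $CL/s+k(\tau-L)\le(1-\rho)C\tau$. $\square$

By the two lemmas and (2), every fractional schedule $x$ of the same list satisfies

$$\sum_j|y_j|\ \ge\ \rho C\tau+\sum_jM_j(\tau)\ \ge\ \rho\sum_j|x_j|. \tag{4}$$

### 3.3 From Work to Social Welfare

**Theorem 3.4** *If $k<C$ and (1) holds with $s>1$, then GreedyRTL returns a schedule of value at least $\rho\cdot OPT^*$. In particular, it approximates the optimal social welfare within a factor of*

$$\max\left\{\frac{C}{C-k},\ \frac{s}{s-1}\right\}\ \le\ \frac{C}{C-k}\cdot\frac{s}{s-1}.$$

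**Proof.** The output $y$ is a schedule by Claim 3.1. Let $x$ be any fractional schedule. The first $m$ iterations form a run of RTL on the jobs $1,\dots,m$, and later iterations do not change $|y_1|,\dots,|y_m|$. Applying (4) to this run and to the restriction of $x$ to these jobs gives

$$\sum_{j\le m}|y_j|\ \ge\ \rho\sum_{j\le m}|x_j|\qquad\text{for every } m.$$

Put $w_j=v_j/D_j$ and $w_{n+1}=0$. The differences $w_m-w_{m+1}$ are non-negative, so

$$\operatorname{val}(y)=\sum_{m=1}^n(w_m-w_{m+1})\sum_{j\le m}|y_j|\ \ge\ \rho\sum_{m=1}^n(w_m-w_{m+1})\sum_{j\le m}|x_j|=\rho\operatorname{val}(x). \tag{5}$$

$\square$

**Remark.** Suppose that $C$ and all $D_j$ and $k_j$ are integers, and that each transfer moves a single unit. Then "less than $k$" in the proof of Lemma 3.3 means "at most $k-1$". The guarantee becomes $\min\{\frac{C-k+1}{C},\frac{s-1}{s}\}$, which is the bound of [9].

## 4 Extension: Exact Admission

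The term $k/C$ arises only from the slots between $L$ and $\tau$, and a sharper admission rule removes it. Call a set of jobs *feasible* if some schedule completes all of them. The algorithm *ExactGreedy* scans the jobs in non-increasing order of $v_j/D_j$ and accepts a job whenever the accepted set remains feasible. Each test, and the final schedule, takes one maximum flow computation in the network described below.

**Theorem 4.1** *If $k<C$ and (1) holds with $s>1$, then ExactGreedy returns a schedule of value at least $(1-1/s)\cdot OPT^*$.*

**Proof.** For a set $S$ of jobs, let $N_S(t)=\sum_{j\in S}(D_j-M_j(t))$. This function is non-decreasing in $t$. We first derive a standard feasibility criterion (compare [4, 10]):

$$S\text{ is feasible}\iff N_S(t)\le Ct\ \text{ for } t=0,\dots,T. \tag{6}$$

Join a source to each $j\in S$ with capacity $D_j$, join $j$ to each slot $t\le d_j$ with capacity $k_j$, and join each slot to a sink with capacity $C$. The set $S$ is feasible exactly when there is a flow of value $\sum_{j\in S}D_j$. The cheapest cut whose source side contains exactly the set $U$ of slots has capacity

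$$C|U|+\sum_{j\in S}\min\big\{D_j,\ k_j\cdot|\{1,\dots,d_j\}\setminus U|\big\}.$$

Among sets of size $t$, this is smallest for $U=\{1,\dots,t\}$, where it equals $Ct+\sum_{j\in S}M_j(t)$. The maximum value of a flow equals the minimum capacity of a cut [2], and (6) follows.

As in Theorem 3.4, it suffices to prove (4) for every list, with $1-1/s$ in place of $\rho$ and a suitable $\tau$. Let $A$ be the accepted set. If no job is rejected, take $\tau=0$. Otherwise let $j$ be a rejected job with the latest deadline. Since $A$ is feasible and $A\cup\{j\}$ is not, (6) gives a $t$ with

$$0\ \le\ Ct-N_A(t)\ <\ D_j-M_j(t).$$

Put $\tau=\max\{t,d_j\}$. Since $M_j(t)<D_j$, we have $M_j(t)=k_j(\tau-t)$. Multiplying the positive right-hand side by $C/k_j\ge1$ gives $Ct-N_A(t)<CD_j/k_j-C(\tau-t)$. By (1),

$$N_A(\tau)\ \ge\ N_A(t)\ >\ C\tau-CD_j/k_j\ \ge\ (1-1/s)\,C\tau.$$

Every rejected job $i$ has $M_i(\tau)=0$, so the accepted demand equals $N_A(\tau)+\sum_{i=1}^n M_i(\tau)$. Together with (2), this gives the required form of (4). $\square$

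## A The Original Form of GreedyRTL

We check that Section 3.1 describes the same algorithm as Algorithm 2 of [6]. The job order, the admission test and the amount $\Delta$ are identical. Transfers move work from $t$ to the earlier slot $t'$, as the proofs in [6] require. (The manuscript interchanges "increase" and "decrease" when describing this operation.)

The dual variables influence the allocation in only one place. Call a slot *saturated* if $\bar W(t)<k$. The original algorithm takes the last unsaturated slot $t'$ before $t$, and makes a transfer only if $t'$ exists and the dual variable $\beta(t')$ is zero.

The slots with $\beta>0$ form an interval $\{1,\dots,B\}$, where initially $B=0$. The endpoint changes only when a job with $d_j>B$ is rejected. It then moves to $d_j$ and onward across the saturated slots that immediately follow $d_j$. By (3) and induction, $B\ge L$ and all slots in $(L,B]$ are saturated between steps. During a step at $t$, those before $t$ remain saturated. Hence an unsaturated slot $t'<t$ has $\beta(t')=0$ exactly when $t'>L$, that is, when it is open. The original test therefore agrees with line 6 and selects the same slot as line 7.

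When the test fails, the original algorithm places the rest of the job from right to left without transfers. RTL does the same, because the slots before $t$ cannot become open again.

## B Related Work

**Deadline-sensitive jobs.** The model was introduced in [5]. GreedyRTL is from [6], where our cut position $\tau$ appears in essence as the quantity $R(d_j)$.

The closest analysis to ours is that of Wu and Loiseau [9, 10]. They identified the two properties that matter: high utilization before a threshold, and the largest possible allocation after it. Lemmas 3.3 and 3.2 are single-threshold counterparts of their Features 1 and 2. They require these features for all phases together, and derive the welfare bound through auxiliary optimization problems [10, Section 4.2]. Here that derivation is replaced by (2) and (5), and the two properties are needed only at the moment a run stops. Wu and Loiseau also show that $\frac{s-1}{s}$ is the best possible guarantee for their class of greedy algorithms, which scan jobs by value per unit of demand.

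Guo and Shen [3] report the guarantee $\frac{C-k}{C}$ for another greedy algorithm, which orders the jobs differently. We neither use nor reprove that result, and we do not revisit the incentive results of [6].

**Greedy algorithms and flows.** Comparing prefixes and then summing by parts is the classical way to analyze the greedy algorithm on matroids [1] and on independence systems [7, 8]. The flow formulation of preemptive scheduling with deadlines, used in Section 4, goes back to Horn [4]. Feasibility criteria for the present model appear in [3, 10].

## C Proof Omitted from Section 3

**Proof of Claim 3.1.** *Transfers.* In line 7 we have $\bar W(t)<\Delta\le k\le\bar W(t')$. So slot $t$ holds more work than slot $t'$, and a suitable job $i$ exists. It differs from $j$, since $y_j(t)$ is still zero. The transfer moves at most $\Delta\le\bar W(t')$ units to an earlier slot, and it keeps $y_i(t')\le y_i(t)\le k_i$. Thus it preserves all constraints, as does line 9.

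*Termination.* Each transfer either ends the loop or makes $y_i(t)=y_i(t')$. In the second case the pair $(i,t')$ is not chosen again in this step, because $y_i(t)$ can only fall and $y_i(t')$ can only rise. So a step makes at most $nT$ transfers.

*Completion.* Let $j$ be accepted. We show that, as long as $j$ is unfinished, the inequality

$$D_j-|y_j|\ \le\ \sum_{t''\le t}\min\{\bar W(t''),k_j\} \tag{7}$$

holds when the slots $t,\dots,1$ remain to be visited. For $t=d_j$ it is the admission test.

Consider a step at $t$ that does not finish $j$. Suppose it starts with $\bar W(t)=a$ and transfers $z$ units in total. It assigns $\min\{a+z,k_j\}$ units to $j$. This equals $\min\{a,k_j\}+z$, because $z>0$ implies $a+z\le\Delta\le k_j$. The right side of (7) loses the term $\min\{a,k_j\}$, and its other terms lose at most $z$ in total. So (7) is preserved.

If $j$ were unfinished after the step at slot $1$, then (7) with $t=0$ would give $D_j-|y_j|\le0$, a contradiction. $\square$
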